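\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof that ETEL and EL\\ have the same $O(n^{-2})$ variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note gives a short proof of the result of Schennach (2007) that the
exponentially tilted empirical likelihood (ETEL) and empirical likelihood (EL)
estimators have the same $O(n^{-2})$ variance. The only earlier proof known to
us, carried out in Schennach (2005), compares the second and third derivatives
of the two systems of moment conditions term by term. Here none of these
derivatives is evaluated. We substitute the expansion of ETEL into the
equations of EL, and two one-line identities show that these equations hold
except for a single cubic term. This also gives the leading difference between
the estimators in closed form.

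The two augmented systems of Section \ref{secdef}, and the use of
$P\Omega H'=0$ in the last step, are Schennach's. The stochastic expansion and
the matrices $P,H,\Sigma$ come from Newey and Smith (2004). Comparing two
estimators by inserting one into the equations of the other is an idea of
Robinson (1988), applied to EL by Antoine, Bonnal and Renault (2007).
Expanding along the line from the true to the empirical distribution goes back
to von Mises (1947). Ragusa (2011) and Jin and Wang (2024) obtain the
higher-order variance of EL for other estimators.

\section{Definitions}\label{secdef}

Let $x,x_1,\dots,x_n$ be i.i.d. The sample mean is written $E_n$, while $E_x$
integrates over $x$ with the sample held fixed. Semicolons stack column
vectors. Put
\[
\beta=(\tau;\kappa;\lambda;\theta),\qquad \beta^*=(1;0;0;\theta^*),
\]
where $\tau$ is a scalar and $\kappa,\lambda$ have the dimension of the moment
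function $g(x,\theta)$. A dot marks a function of $(x,\beta)$:
\[
\dot g=g(x,\theta),\qquad
\dot G=\frac{\partial g(x,\theta)}{\partial\theta'},\qquad
\dot\tau=\exp(\lambda'\dot g),\qquad
\dot\varepsilon=(1-\kappa'\dot g)^{-1}.
\]
Without dots, $g=g(x,\theta^*)$, $\Omega=E[gg']$ and
$G=E[\partial g(x,\theta^*)/\partial\theta']$.

We assume that $E[g]=0$, that $\Omega$ is nonsingular and that $G$ has full
column rank. We also assume that $g(x,\cdot)$ is four times differentiable
near $\theta^*$, and that its derivatives of orders $0$ to $4$ at $\theta^*$
have finite fourth moments.

The proof is built on the ETEL weight $\dot w$ and its relative deviation
$\dot r$ from the EL weight $\dot\varepsilon$:
\begin{equation}\label{r}
\dot w=\dot\tau/\tau,\qquad \dot r=1-\dot w\,(1-\kappa'\dot g),\qquad
\text{so that}\qquad \dot\varepsilon=\dot w+\dot\varepsilon\dot r .
\end{equation}

\subsection{Moment conditions for ETEL}

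ETEL maximizes $L(\theta)=E_n[\ln\dot w]$, where $\tau$ and $\lambda$ are the
functions of $\theta$ defined by $E_n[\dot w]=1$ and $E_n[\dot w\dot g]=0$.
For any fixed $\kappa$ these constraints give $E_n[\dot r]=0$. Hence
$L=E_n[\ln\dot w+\dot r]$ and
\[
dL=E_n[\dot r\,d\ln\dot w+\dot w\,\kappa'\dot G\,d\theta],\qquad
d\ln\dot w=\dot g'd\lambda-d\tau/\tau+\lambda'\dot G\,d\theta .
\]
Let $\kappa$ solve the linear equation $E_n[\dot r\dot g]=0$ at the maximizer.
The terms in $d\lambda$ and $d\tau$ then drop out, and the first-order
conditions become $E_n[\dot\phi^{ETEL}]=0$, with
\begin{equation}\label{etel}
\dot\phi^{ETEL}=\tau\,\bigl(\dot w-1;\ \ \dot w\dot g;\ \ \dot r\dot g;\ \
\dot w\dot G'\kappa+\dot r\dot G'\lambda\bigr).
\end{equation}
Since $\tau\dot w=\dot\tau$ and
$\tau\dot r=\tau-\dot\tau+\dot\tau\dot g'\kappa$, this is exactly the vector
used in Schennach (2005).

\subsection{Moment conditions for EL}

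The first-order conditions of EL are $E_n[\dot\varepsilon\dot g]=0$ and
$E_n[\dot\varepsilon\dot G'\kappa]=0$. Following Schennach, we adjoin the
first two blocks of (\ref{etel}), which serve only to define $\tau$ and
$\lambda$, and write the system as $E_n[\dot\phi^{EL}]=0$, with
\begin{equation}\label{el}
\dot\phi^{EL}=\bigl(\dot\tau-\tau;\ \ \dot\tau\dot g;\ \
\dot\varepsilon\dot g-\dot\tau\dot g;\ \ \dot\varepsilon\dot G'\kappa\bigr).
\end{equation}

\subsection{Other notation}

Let
\[
\Sigma=(G'\Omega^{-1}G)^{-1},\qquad H=\Sigma G'\Omega^{-1},\qquad
P=\Omega^{-1}(I-GH).
\]
Since $HG=I$, we have $P\Omega H'=PG\Sigma=0$.

For a function $f$ of $x$, put $\bar f=n^{1/2}(E_n[f]-E_x[f])$. For either
system, take for $f$ the $k$th derivative of $\dot\phi$ at $\beta^*$, viewed
as a $k$-linear map, and set $\Phi_k=E_x[f]$ and $\bar\Phi_k=\bar f$. We write
$\Phi$ for $\Phi_1$. Both systems equal $(0;g;0;0)$ at $\beta^*$, so
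$\Phi_0=0$ and $\bar\Phi_0=(0;\bar g;0;0)$. The subscripts
$\tau,\kappa,\lambda,\theta$ select blocks of a vector.

\section{Stochastic expansion}

Higher-order properties are defined through the coefficients of the expansion
\[
\hat\beta-\beta^*=n^{-1/2}\bar\Psi+n^{-1}\bar Q+n^{-3/2}\bar R+O_p(n^{-2})
\]
of Newey and Smith (2004, Lemma A4), which is also the starting point of
Schennach (2005). We use only the definition of the coefficients, and not the
bound on the remainder. They are the successive solutions of
\begin{equation}\label{rec}
\begin{aligned}
0&=\Phi\bar\Psi+\bar\Phi_0,\\
0&=\Phi\bar Q+\bar\Phi_1[\bar\Psi]+\tfrac12\Phi_2[\bar\Psi,\bar\Psi],\\
0&=\Phi\bar R+\bar\Phi_1[\bar Q]+\Phi_2[\bar Q,\bar\Psi]
+\tfrac12\bar\Phi_2[\bar\Psi,\bar\Psi]
+\tfrac16\Phi_3[\bar\Psi,\bar\Psi,\bar\Psi].
\end{aligned}
\end{equation}
The $O(n^{-2})$ variance of $\hat\theta$ is $n^{-2}V$, taken up to
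$o(n^{-2})$, where
\[
V=\Var[\bar Q_\theta]+E[\bar R_\theta\bar\Psi_\theta']
+E[\bar\Psi_\theta\bar R_\theta'].
\]

\medskip\noindent\textbf{Theorem.} \emph{We have
$\bar\Psi^{ETEL}=\bar\Psi^{EL}$, $\bar Q^{ETEL}=\bar Q^{EL}$ and
\[
E\bigl[(\bar R_\theta^{ETEL}-\bar R_\theta^{EL})\bar\Psi_\theta'\bigr]=K/n
\]
for a matrix $K$ that does not depend on $n$. Thus
$n^{-2}V^{ETEL}=n^{-2}V^{EL}+O(n^{-3})$ whenever $V^{EL}$ is finite.}
\medskip

To avoid calculating the terms of (\ref{rec}), we combine its three lines into
one equation. Fix the sample, and compute with polynomials in a variable $t$
modulo $t^4$, writing $O(t^k)$ for a multiple of $t^k$. Define
\[
\langle f\rangle=E_x[f]+t\bar f ,
\]
which is the sample mean when $t=n^{-1/2}$, and extend this by
$\langle\sum_kt^kf_k\rangle=\sum_kt^k\langle f_k\rangle$. Factors free of $x$
can be taken out of $\langle\cdot\rangle$, and
\begin{equation}\label{lead}
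\langle t^kf+O(t^{k+1})\rangle=t^kE_x[f]+O(t^{k+1}).
\end{equation}

Along a path $\beta=\beta^*+t\beta_1+t^2\beta_2+t^3\beta_3$, we replace each
dotted expression by its cubic Taylor polynomial in $t$ at fixed $x$. This
respects sums and products. In every expression averaged below, the Taylor
coefficients are polynomials of degree at most four in $g$ and its derivatives
at $\theta^*$, so they are integrable.

By the chain rule, $\langle\dot\phi\rangle$ has no constant term, and its
coefficients of $t,t^2,t^3$ are the right-hand sides of (\ref{rec}) with
$\beta_1,\beta_2,\beta_3$ in place of $\bar\Psi,\bar Q,\bar R$. The next
section shows that $\Phi$ is invertible. Therefore, for either system and any
vector $z$,
\begin{equation}\label{compare}
\langle\dot\phi\rangle=t^3z\quad\Longleftrightarrow\quad
\beta_1=\bar\Psi,\quad\beta_2=\bar Q,\quad\beta_3=\bar R+\Phi^{-1}z .
\end{equation}

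\section{Inverse of $\Phi$}

To first order in $\beta-\beta^*$,
\begin{equation}\label{lin}
\dot\tau\simeq1+\lambda'g,\qquad \dot\varepsilon\simeq1+\kappa'g,\qquad
\dot r\simeq(\tau-1)+(\kappa-\lambda)'g .
\end{equation}
Since $E[g]=0$, both (\ref{etel}) and (\ref{el}) have
\[
\Phi=\begin{bmatrix}
-1&0&0&0\\ 0&0&\Omega&G\\ 0&\Omega&-\Omega&0\\ 0&G'&0&0
\end{bmatrix}.
\]
Suppose that $\Phi y=(0;u;v;0)$. The two middle rows add up to
$\Omega y_\kappa+Gy_\theta=u+v$, and the last row is $G'y_\kappa=0$. Solving
these, and then the first and third rows, gives
\begin{equation}\label{inv}
y_\theta=H(u+v),\qquad y_\kappa=P(u+v),\qquad y_\tau=0,\qquad
y_\lambda=y_\kappa-\Omega^{-1}v .
\end{equation}
The case $u=v=0$ shows that $\Phi$ is invertible.

\section{$\bar\Psi$ term}

By (\ref{rec}) and (\ref{inv}), both estimators have
\begin{equation}\label{psi}
\bar\Psi=(0;\ a;\ a;\ -H\bar g),\qquad\text{where } a=-P\bar g .
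\end{equation}

\section{$\bar Q$ term}

From now on, everything is evaluated along the ETEL path
\[
\beta=\beta^*+t\bar\Psi+t^2\bar Q^{ETEL}+t^3\bar R^{ETEL}.
\]
We show that this path solves the EL system up to a multiple of $t^3$.

By (\ref{compare}), $\langle\dot\phi^{ETEL}\rangle=0$. Dividing by
$\tau=1+O(t)$ gives
\begin{equation}\label{four}
\langle\dot w\rangle=1,\qquad\langle\dot w\dot g\rangle=0,\qquad
\langle\dot r\dot g\rangle=0,\qquad
\langle\dot w\dot G'\kappa\rangle=-\langle\dot r\dot G'\lambda\rangle .
\end{equation}
Substituting $\dot\varepsilon=\dot w+\dot\varepsilon\dot r$ from (\ref{r}) and
using (\ref{four}), we obtain the two identities on which the proof rests:
\begin{equation}\label{key}
\langle\dot\varepsilon\dot g\rangle
=\langle\dot r\,(\dot\varepsilon-1)\,\dot g\rangle,\qquad
\langle\dot\varepsilon\dot G'\kappa\rangle
=\langle\dot r\,\dot G'(\dot\varepsilon\kappa-\lambda)\rangle .
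\end{equation}

By (\ref{psi}), $\tau-1$ and $\kappa-\lambda$ are $O(t^2)$, and
$\kappa=ta+O(t^2)$. Hence (\ref{lin}) gives, for some function $\rho$ of $x$,
\[
\dot r=t^2\rho+O(t^3),\qquad \dot\varepsilon-1=t\,a'g+O(t^2),\qquad
\dot\varepsilon\kappa-\lambda=O(t^2).
\]
The second average in (\ref{key}) is thus a multiple of $t^4$, that is, zero.
By (\ref{lead}), the first equals $t^3c$, where
\[
c=E_x[\rho\,(a'g)\,g].
\]
The first two blocks of $\dot\phi^{EL}$ are those of $\dot\phi^{ETEL}$, so
$\langle\dot\phi^{EL}\rangle=t^3(0;0;c;0)$. Applying (\ref{compare}) to EL,
and then (\ref{inv}), we conclude that
\begin{equation}\label{diff}
\bar Q^{ETEL}=\bar Q^{EL},\qquad
\bar R_\theta^{ETEL}-\bar R_\theta^{EL}=Hc .
\end{equation}

\section{$\bar R$ term}

It remains to show that $E[Hc\,\bar\Psi_\theta']=K/n$. The reason is that $c$
depends on the sample only through $a$, which is uncorrelated with
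$\bar\Psi_\theta$.

\subsection{Calculation of $c$}

By (\ref{r}),
\[
-\ln(1-\dot r)=\ln\tau+(\kappa-\lambda)'\dot g
+\tfrac12(\kappa'\dot g)^2+O(t^3).
\]
Comparing coefficients of $t^2$ shows that $\rho$ is $\frac12(a'g)^2$ plus an
affine function of $g$. Next, (\ref{four}) gives
$\langle\dot r\rangle=1-\langle\dot w\rangle
+\kappa'\langle\dot w\dot g\rangle=0$ and $\langle\dot r\dot g\rangle=0$, so
$E_x[\rho]=0$ and $E_x[\rho g]=0$ by (\ref{lead}). Therefore $\rho$ is the
residual of the population regression of $\frac12(a'g)^2$ on $1$ and $g$:
\[
\rho=\tfrac12\bigl\{(a'g)^2-a'\Omega a
-g'\Omega^{-1}E_x[(a'g)^2g]\bigr\}.
\]
It follows that $c=C(a)$, where
\begin{equation}\label{C}
C(a)=\tfrac12\bigl\{E_x[(a'g)^3g]-(a'\Omega a)\,\Omega a
-E_x[(a'g)gg']\,\Omega^{-1}E_x[(a'g)^2g]\bigr\}.
\end{equation}
This is a cubic form in $a$ whose coefficients are nonrandom and do not depend
on $n$.

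\subsection{Calculation of $E[Hc\,\bar\Psi_\theta']$}

Write $HC(a)=T(a,a,a)$ with $T$ trilinear, and put $a_i=-Pg(x_i,\theta^*)$ and
$b_i=-Hg(x_i,\theta^*)$. By (\ref{psi}),
\[
E[Hc\,\bar\Psi_\theta']=n^{-2}\sum_{i,j,k,l}E[T(a_i,a_j,a_k)\,b_l'].
\]
The pairs $(a_i,b_i)$ are independent and centered, so a term vanishes if some
index value occurs only once. It also vanishes if the indices form two
distinct pairs, since each of its monomials then has as a factor an entry of
$E[a_lb_l']=P\Omega H'=0$. Only the $n$ terms with $i=j=k=l$ remain. Hence
\[
E[Hc\,\bar\Psi_\theta']=K/n,\qquad K=E[HC(a_1)\,b_1'],
\]
and $K$ is finite because $g$ has fourth moments. Together with (\ref{psi})
and (\ref{diff}), this proves the theorem.

\section{Conclusion}

For every $n$, and with $C$ given by (\ref{C}),
\begin{gather*}
\bar\Psi^{ETEL}=\bar\Psi^{EL},\qquad \bar Q^{ETEL}=\bar Q^{EL},\qquad
\bar R_\theta^{ETEL}-\bar R_\theta^{EL}=-HC(P\bar g),\\
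n^{-2}E\bigl[(\bar R_\theta^{ETEL}-\bar R_\theta^{EL})\bar\Psi_\theta'\bigr]
=n^{-3}K=o(n^{-2}).
\end{gather*}
The two estimators therefore have the same $O(n^{-1})$ bias and the same
$O(n^{-2})$ variance. This remains true if the covariances between
$\bar Q_\theta$ and $\bar\Psi_\theta$ are included in the variance, since
they are identical for ETEL and EL.

Schennach (2005) writes the $o(n^{-2})$ bound without the factor $n^{-2}$ on
the left. It has to be read as a bound on the contribution to the variance, as
above, because $K$ need not vanish. For example, let $x$ be standard normal
and $g(x,\theta)=\bigl((x^3-3x)/\sqrt6-\theta;\ x\bigr)$. Then $\Omega=I$,
$H=(-1,0)$, $Pg=(0;x)$ and $HC\bigl((0;s)\bigr)=-\sqrt6\,s^3/2$, so that
$K=\frac12E[x^3(x^3-3x)]=3$.

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Antoine, B., H. Bonnal and E. Renault (2007). On the efficient use of the
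informational content of estimating equations: implied probabilities and
Euclidean empirical likelihood. \emph{J. Econometrics} 138, 461--487.

Jin, F. and Y. Wang (2024). An approximated exponentially tilted empirical
likelihood estimator of moment condition models. \emph{Econometric Reviews},
doi:10.1080/07474938.2024.2339146.

Newey, W. K. and R. J. Smith (2004). Higher order properties of GMM and
generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Ragusa, G. (2011). Minimum divergence, generalized empirical likelihoods, and
higher order expansions. \emph{Econometric Reviews} 30, 406--456.

Robinson, P. M. (1988). The stochastic difference between econometric
statistics. \emph{Econometrica} 56, 531--548.

Schennach, S. M. (2005). Accompanying document to ``Point Estimation with
Exponentially Tilted Empirical Likelihood''. arXiv:math/0512181.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical
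likelihood. \emph{Ann. Statist.} 35, 634--672.

von Mises, R. (1947). On the asymptotic distribution of differentiable
statistical functions. \emph{Ann. Math. Statist.} 18, 309--348.

\endgroup

\end{document}
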